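\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\bl}{\vct{\lambda}}
\newcommand{\be}{\vct{\varepsilon}}
\newcommand{\bb}{\vct{\beta}}

\title[The sharp lower bound for Colombo's determinant]
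{The sharp lower bound for Colombo's difference-power determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 15A15; Secondary 15A45, 15B57, 13A50}
\keywords{difference-power matrix, discriminant, Pfaffian, regular polygon,
Knizhnik--Zamolodchikov equation}

\begin{document}

\begin{abstract}
Let \(n\) be even, let \(d\ge n-1\) be an integer, and let
\(\lambda_1,\ldots,\lambda_n\) be distinct real numbers.  Colombo's
conjecture of 1928, proved in 2026, asserts that
\(\det[(\lambda_i-\lambda_j)^d]\ne0\).  We prove the quantitative form
\[
 \bigl|\det[(\lambda_i-\lambda_j)^d]\bigr|
 \ge C_{n,d}\prod_{i<j}|\lambda_i-\lambda_j|^{2d/(n-1)}
\]
and determine the best constant \(C_{n,d}\) for every such \(n\) and \(d\).
For \(n\ge4\) and \(d\ge n\), equality holds exactly when the nodes are a
M\"obius image of the vertices of a regular polygon.  The case \(d=n\) is a
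sharp inequality between the apolar invariant and the discriminant of a
real-rooted binary form.  The proof uses a Knizhnik--Zamolodchikov equation
to show that, modulo M\"obius maps, every critical point of the quotient of
the two sides is a strict local minimum.
\end{abstract}

\maketitle
\tableofcontents

\section{Background, earlier work, and main results}
\label{sec:introduction}

\subsection{Colombo's conjecture and its quantitative form}

Let \(n=2m\) be even.  A \emph{configuration} is a vector \(\bl\in\RR^n\)
with distinct coordinates, called nodes.  Put
\[
 \lambda_{ij}=\lambda_i-\lambda_j,\qquad
 \Mat A_d(\bl)=\bigl[\lambda_{ij}^d\bigr]_{i,j=1}^n,\qquad
 \Delta(\bl)=\prod_{i<j}(\lambda_j-\lambda_i).
\]
Colombo \cite{Colombo} met these matrices in a boundary problem for
hyperbolic equations.  He observed that \(\Delta^2\) divides
\(\det\Mat A_d\), and he conjectured that the determinant never vanishes
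when \(d\ge n-1\).

Now that the conjecture is proved, one can ask how small the determinant
can be.  It tends to zero when two nodes collide, so we compare it with a
power of the discriminant \(\Delta^2\).  Homogeneity allows only one power.
The problem is therefore to minimize
\begin{equation}\label{eq:quotient}
 R_d(\bl)=\frac{|\det\Mat A_d(\bl)|}{|\Delta(\bl)|^{2d/(n-1)}}.
\end{equation}
Nonvanishing alone does not imply that the infimum is positive.

\subsection{Known nonvanishing theorems and the present result}

Dyn--Goodman--Micchelli \cite{DGM} proved nonsingularity for even \(d\).
Li--Tie--Wang--Liu \cite{LTWL} settled odd \(d\) with the
Sylvester--Reznick bound for real Waring decompositions.  Ma \cite{Ma}
settled the same case by total positivity of splines, and also found the
sign of the Pfaffian.  These theorems do not estimate the size of the
determinant.

Lower bounds are known for some related quantities.  Johnson \cite{Johnson}
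bounds the Pfaffians of positive, nonincreasing, convex kernels, a class
that excludes positive powers.  Mehrdad \cite[Corollary~5.10]{Mehrdad}
bounds the permanent of a nonnegative matrix of Lorentzian signature by a
product of the same shape as the denominator of \eqref{eq:quotient}.

Call a configuration \emph{regular} if its nodes are, in some order, the
images of the \(n\)-th roots of unity under a M\"obius map.  An example is
\(\lambda_j=\cot\frac{(2j-1)\pi}{2n}\).  Define
\begin{equation}\label{eq:constant}
 C_{n,d}=n^{-n(d-n+1)/(n-1)}
 \prod_{a=0}^{n-1}\ \sum_{j\equiv a\ (\mathrm{mod}\ n)}\binom dj .
\end{equation}

\begin{theorem}[Sharp lower bound]\label{thm:main}
For every even \(n\ge2\), every integer \(d\ge n-1\), and every
configuration \(\bl\in\RR^n\),
\[
 |\det\Mat A_d(\bl)|\ge C_{n,d}\,|\Delta(\bl)|^{2d/(n-1)}.
\]
If \(n=2\) or \(d=n-1\), equality always holds.  Otherwise equality holds if
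and only if \(\bl\) is regular, and \(R_d\) takes every value in
\([C_{n,d},\infty)\).
\end{theorem}

The two ends of the range of exponents give inequalities that do not mention
matrices.  Let \(e_a\) be the elementary symmetric functions of the nodes.
The form \(Q=\prod_j(X+\lambda_jY)\), which drives the proof in \cite{LTWL},
has discriminant \(\operatorname{disc}Q=\Delta^2\) and apolar invariant
\[
 \langle Q,Q\rangle_n=\sum_{a=0}^n(-1)^a\binom na^{-1}e_ae_{n-a}.
\]

\begin{corollary}[Apolar invariant and discriminant]\label{cor:apolar}
For even \(n\ge4\) and every configuration,
\[
 \operatorname{disc}Q\le n^n\bigl|\tfrac12\langle Q,Q\rangle_n\bigr|^{n-1},
\]
with equality exactly for regular configurations.
\end{corollary}

For \(n=4\) this follows from the classical formula
\(\operatorname{disc}Q=256(I^3-27J^2)\), in which
\(I=\frac12\langle Q,Q\rangle_4\).

\begin{corollary}[Product of the main diagonals]\label{cor:diagonals}
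If \(\lambda_1<\cdots<\lambda_n\), then
\[
 \prod_{i=1}^m(\lambda_{i+m}-\lambda_i)
 \ge 2^m n^{-m/(n-1)}\Delta(\bl)^{1/(n-1)},
\]
and regular configurations give equality.
\end{corollary}

\subsection{Plan of the proof}

The quotient \(R_d\) is M\"obius invariant.  We show that, modulo M\"obius
maps, it is proper and all its critical points are nondegenerate minima.  It
then has just one critical point, the regular polygon.  Tabachnikov
\cite{Tabachnikov} also combines properness with a study of critical points,
for a different functional on polygons.

Section~\ref{sec:weights} reduces the second-derivative test to an
inequality for weights on pairs of nodes.  Section~\ref{sec:odd} constructs
the weights for odd \(d\).  There \(\Pf\Mat A_d/\Delta\) is, up to a
constant, the squared norm of a solution of the Knizhnik--Zamolodchikov (KZ)
equation.  Section~\ref{sec:even} writes the determinant for even \(d\) as a
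sum of products of Pfaffians, all of one sign, and estimates the average of
their weights.  Section~\ref{sec:completion} deduces the stated results.

\section{M\"obius invariance, weights, and critical points}
\label{sec:weights}

Throughout, we write
\[
 k=d-n+1,\qquad D=|\det\Mat A_d|/\Delta^2 .
\]
The letter \(c\), with or without subscripts, denotes a positive constant
that does not depend on the nodes.  For a perfect matching \(M\) of
\(\{1,\ldots,n\}\), put \(p_M=\prod_{\{i,j\}\in M}|\lambda_{ij}|\).

\subsection{Regular configurations}

\begin{lemma}[Value at the regular polygon]\label{lem:regular}
The function \(R_d\) is invariant under permutations and M\"obius maps of
the nodes.  Every regular configuration is a critical point of \(R_d\), with
value \(C_{n,d}\).
\end{lemma}

\begin{proof}
Formula \eqref{eq:quotient} makes sense for complex nodes.  A M\"obius map
replaces \(\lambda_{ij}\) by \(u_iu_j\lambda_{ij}\) with \(u_i\ne0\).  This
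multiplies numerator and denominator by \(\prod_i|u_i|^{2d}\).

Now take \(\lambda_j=\zeta^j\), with \(\zeta\) a primitive \(n\)-th root of
unity.  Then \(|\Delta|^2=n^n\).  Up to unimodular row factors, \(\Mat A_d\)
is the circulant \([(1-\zeta^{j-i})^d]\), whose eigenvalues are
\(n\sum_{j\equiv a}(-1)^j\binom dj\) for \(0\le a<n\).  Since \(n\) is even,
the sign is constant in each sum.  This gives \eqref{eq:constant}.

At this point the partial derivatives of \(R_d\) in the \(n\) angles are
equal, by cyclic symmetry.  Their sum is zero, by rotation invariance.  So
they all vanish.
\end{proof}

\begin{example}[Four nodes, exponent six]\label{ex:four}
The numbers \(y_1=\lambda_{12}\lambda_{34}\),
\(y_2=\lambda_{14}\lambda_{23}\), \(y_3=-\lambda_{13}\lambda_{24}\) have sum
zero.  They are therefore the roots of a cubic \(y^3-ey-q\), and
\(q^2=\Delta^2\).  Their sixth and twelfth power sums are \(2e^3+3q^2\) and
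\(2e^6+24e^3q^2+3q^4\).  Hence
\[
 \det\Mat A_6=2\sum_ay_a^{12}-\Bigl(\sum_ay_a^6\Bigr)^2
 =36e^3q^2-3q^4=240q^4+9q^2(4e^3-27q^2).
\]
Here \(C_{4,6}=4^{-4}\cdot16\cdot12\cdot16\cdot20=240\), and
\(4e^3-27q^2=\prod_{a<b}(y_a-y_b)^2\).  The last product vanishes exactly
when some cross-ratio is \(-1\), that is, for regular configurations.  Also
\(e^3/q^2\to\infty\) when just two nodes collide.  This proves
Theorem~\ref{thm:main} for \((n,d)=(4,6)\).
\end{example}

\subsection{Weights and divided differences}

Given a configuration \(\bl\) and a direction \(\be\in\RR^n\), a prime
denotes differentiation along the straight line through \(\bl\) with
velocity \(\be\).  The associated \emph{divided-difference matrix} is
\[
 B_{ij}=\frac{\varepsilon_i-\varepsilon_j}{\lambda_{ij}}\quad(i\ne j),
 \qquad B_{ii}=0 .
\]
For symmetric matrices put \(\Mat w\cdot\Mat Z=\sum_{i<j}w_{ij}Z_{ij}\).
Write \(\Mat B^{\circ2}=[B_{ij}^2]\), so that \(\Mat B'=-\Mat B^{\circ2}\).

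Let \(P\) be smooth and positive near \(\bl\).  A \emph{weight} for \(P\) at
\(\bl\) is a symmetric matrix \(\Mat w\), with nonnegative entries and zero
diagonal, such that in every direction
\begin{equation}\label{eq:weight}
 (\log P)'=\Mat w\cdot\Mat B,\qquad
 (\log P)''\ge-\Mat w\cdot\Mat B^{\circ2}.
\end{equation}
The product \(\prod_{i<j}|\lambda_{ij}|^{w_{ij}}\) satisfies both relations
with equality.  Weights add under multiplication of functions.  If
\(P=\sum_aP_a\) and \(P_a\) has weight \(\Mat w_a\), then \(P\) has weight
\(\sum_a(P_a/P)\Mat w_a\).  Indeed, for the probabilities \(P_a/P\), the
number \((\log P)''\) is the mean of \((\log P_a)''\) plus the variance of
\((\log P_a)'\).

For any real symmetric matrix \(\Mat B\) of order \(n\), define
\begin{equation}\label{eq:h}
\begin{aligned}
 h^l_{ij}(\Mat B)
 &=\tfrac12B_{ij}^2-(B_{ij}-B_{il})(B_{ij}-B_{jl})\\
 &=\tfrac12\bigl(B_{il}^2+B_{jl}^2-(B_{ij}-B_{il}-B_{jl})^2\bigr),
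\end{aligned}
\end{equation}
and let \(\Mat H(\Mat B)=\sum_{l=1}^n\Mat h^l(\Mat B)\).  Explicitly,
\begin{equation}\label{eq:H}
 H_{ij}(\Mat B)=-mB_{ij}^2+B_{ij}\sum_l(B_{il}+B_{jl})-(\Mat B^2)_{ij}.
\end{equation}
By the first line of \eqref{eq:h}, the entries with \(i\ne j\) do not depend
on the diagonal of \(\Mat B\).

The \emph{shift} of \(\Mat B\) by \(\vct a\in\RR^n\) has zero diagonal and
off-diagonal entries \(B_{ij}+a_i+a_j\).

\begin{lemma}[Two identities]\label{lem:identities}
Let \(\Mat B\) be the divided-difference matrix of \(\be\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item Put \(\eta_i=\sum_l\lambda_{il}B_{il}^2\).  Off the diagonal, the
divided-difference matrix of \(\vct\eta\) is
\(\Mat H(\Mat B)+m\Mat B^{\circ2}\).
\item Let \(\Mat w\) be symmetric, with zero diagonal and all row sums equal
to \(\rho\).  If \(\widetilde{\Mat B}\) is the shift of \(\Mat B\) by
\(\vct a\) and \(\alpha=\sum_ia_i\), then
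\[
 \Mat w\cdot\Mat H(\widetilde{\Mat B})
 =\Mat w\cdot\Mat H(\Mat B)+2\alpha\,\Mat w\cdot\Mat B+\rho\alpha^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying \(\lambda_{ij}B_{ij}=\lambda_{il}B_{il}-\lambda_{jl}B_{jl}\) by
\(B_{il}+B_{jl}\) gives
\[
 \lambda_{il}B_{il}^2-\lambda_{jl}B_{jl}^2
 =\lambda_{ij}\bigl(B_{ij}(B_{il}+B_{jl})-B_{il}B_{jl}\bigr).
\]
Summing over \(l\) proves (i).  For (ii), we may give
\(\widetilde{\Mat B}\) the diagonal entries \(2a_i\).  Expanding
\eqref{eq:H} then yields
\[
 H_{ij}(\widetilde{\Mat B})-H_{ij}(\Mat B)=2\alpha B_{ij}+b_i+b_j,
 \qquad
 b_i=ma_i^2+\alpha a_i-\tfrac12|\vct a|^2+\sum_lB_{il}(a_i-a_l).
\]
Since \(\sum_ib_i=\alpha^2\), the identity follows.
\end{proof}

For \(n\ge4\), a shift changes the \(i\)-th row sum by \((n-2)a_i+\alpha\).
So each divided-difference matrix has a unique shift \(\bb\) with zero row
sums.  We call such a \(\bb\) a \emph{centered matrix} at \(\bl\), and put
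\(\|\bb\|^2=\sum_{i,j}\beta_{ij}^2\).  From \eqref{eq:H},
\begin{equation}\label{eq:centered}
 H_{ij}(\bb)=-m\beta_{ij}^2-(\bb^2)_{ij},\qquad
 \sum_{i<j}H_{ij}(\bb)=-\frac{m-1}2\|\bb\|^2 .
\end{equation}

\subsection{A criterion for the global minimum}

\begin{proposition}[Uniqueness of the critical point]\label{prop:criterion}
Let \(n\ge4\) and \(k\ge1\).  Suppose that the following conditions hold at
every configuration \(\lambda_1<\cdots<\lambda_n\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(D\ge c\max_Mp_M^{2k}\).
\item \(D\) has a weight \(\Mat W\) with all row sums \(2k\) such that every
nonzero centered matrix satisfies
\[
 -\Mat W\cdot\Mat H(\bb)<k\,\frac{m-1}{n-1}\,\|\bb\|^2 .
\]
\end{enumerate}
Then Theorem~\ref{thm:main} holds for \((n,d)\).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:regular}, it suffices to study
\(\Phi=\log R_d=\log D-\frac{2k}{n-1}\log\Delta\) on the open simplex
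\[
 \Omega=\{\lambda_1=0,\ 1=\lambda_2<\lambda_3<\cdots<\lambda_n=2\}.
\]

\emph{Sublevel sets are compact.}  The geometric mean of the \(p_M\) is
\(\Delta^{1/(n-1)}\).  By (a), the ratios \(p_M/\Delta^{1/(n-1)}\) are
bounded above on a sublevel set of \(\Phi\).  Their product is \(1\), so
they are also bounded away from zero.  Each cross-ratio
\(|\lambda_{ij}\lambda_{lp}/(\lambda_{il}\lambda_{jp})|\) is a quotient of
two of the \(p_M\), and hence is bounded away from zero.  At a boundary
point of \(\Omega\), two nodes \(\lambda_i=\lambda_j\) coincide in
\([1,2]\).  Take \(l=1\), and \(p\in\{2,n\}\) with
\(\lambda_p\ne\lambda_i\).  The cross-ratio then tends to zero.  Thus
sublevel sets are compact, and \(\Phi\) is unbounded above.

\emph{Critical points are nondegenerate minima.}  Let \(\bl\) be critical on
\(\Omega\).  M\"obius maps move the three fixed nodes freely, so
\(\Phi'=0\) in every direction of \(\RR^n\).  Let \(\Mat W_0\) have zero
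diagonal and all other entries \(2k/(n-1)\).  Then \(\Mat W-\Mat W_0\) pairs
to zero with every divided-difference matrix.  Apply \eqref{eq:weight}, the
two parts of Lemma~\ref{lem:identities}, and \eqref{eq:centered}, in that
order:
\begin{align*}
 m\Phi''&\ge-m(\Mat W-\Mat W_0)\cdot\Mat B^{\circ2}
 =(\Mat W-\Mat W_0)\cdot\Mat H(\Mat B)\\
 &=(\Mat W-\Mat W_0)\cdot\Mat H(\bb)
 =\Mat W\cdot\Mat H(\bb)+k\,\frac{m-1}{n-1}\|\bb\|^2 .
\end{align*}
By (b), this is positive unless \(\bb=0\).  Suppose that \(\bb=0\) and
\(\varepsilon_1=\varepsilon_2=\varepsilon_n=0\).  Then
\(B_{ij}=-a_i-a_j\) for \(i\ne j\), which forces \(a_1=a_2=a_n=0\).  For
every other \(j\) we obtain
\(\varepsilon_j/\lambda_{j1}=\varepsilon_j/\lambda_{j2}\), so
\(\varepsilon_j=0\).  Hence the Hessian on \(\Omega\) is positive definite.

\emph{Conclusion.}  Sublevel sets are compact and critical points are
isolated, so every downward gradient trajectory converges to a critical
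point.  The basin of a nondegenerate minimum is open.  These basins
partition the connected set \(\Omega\), so there is exactly one critical
point, and it is the global minimum.  Lemma~\ref{lem:regular} identifies the
point and its value.
\end{proof}

\section{Odd exponents: a Gaussian norm and the KZ equation}
\label{sec:odd}

In this section \(m\ge1\) and \(r\ge0\) are integers, and \(n=2m\).  Let
\(\Mat X=\diag(\bl)\), and let \(\Mat G=[g_{ia}]\) be an \(n\times m\)
matrix of independent standard complex Gaussians.  Polynomials in
\(\Mat G\) carry the inner product
\(\langle\phi,\psi\rangle=\EE\,\phi\overline\psi\), for which multiplication
by \(g_{ia}\) is adjoint to \(\partial/\partial g_{ia}\).  Define
\[
 f=\det[\Mat G\mid\Mat X\Mat G],\qquad \psi=f^r,\qquad
 P_{m,r}(\bl)=\|\psi\|^2 .
\]
Then \(P_{m,r}\) is a symmetric polynomial on \(\RR^n\).  Rider--Valk\'o
\cite{RiderValko} computed second moments of such block Vandermonde
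determinants.

If the columns of \(\Mat G\) are the indicator vectors of the pairs of a
matching \(M\), then \(|f|=p_M\).  Point evaluation is bounded on
polynomials of a fixed degree, so
\begin{equation}\label{eq:matching}
 P_{m,r}(\bl)\ge c\max_Mp_M^{2r}\qquad(\bl\in\RR^n).
\end{equation}

\subsection{The Pfaffian as a norm}

\begin{lemma}[Moment formula]\label{lem:moment}
For \(d=n-1+2r\),
\[
 \Pf\Mat A_d(\bl)=(-1)^{m(m+1)/2}\,c_{m,r}\,\Delta(\bl)\,P_{m,r}(\bl).
\]
\end{lemma}

\begin{proof}
All integrals use Haar probability measures.  We need the
Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ}: if \(\Mat Z\) is
normal with distinct eigenvalues \(y_1,\ldots,y_n\), then
\begin{equation}\label{eq:hciz}
 \int_{U(n)}e^{\tr(\Mat U^*\Mat X\Mat U\Mat Z)}\,d\Mat U
 =c\,\frac{\det[e^{\lambda_iy_j}]}{\Delta(\bl)\Delta(\vct y)}.
\end{equation}
We also need de Bruijn's formula \cite{deBruijn}:
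\begin{equation}\label{eq:debruijn}
 \int\det\bigl[u_i(z_1),v_i(z_1),\ldots,u_i(z_m),v_i(z_m)\bigr]_{i=1}^n
 \,d\vct z
 =m!\Pf\Bigl[\int(u_iv_j-u_jv_i)\,dz\Bigr].
\end{equation}

The QR decomposition writes \(\Mat G\) as the first \(m\) columns of a Haar
unitary \(\Mat U\), times an independent \(m\times m\) matrix \(\Mat T\).
Split \(\Mat Y=\Mat U^*\Mat X\Mat U\) into \(m\times m\) blocks.  Then
\(|f|=|\det\Mat T|^2|\det\Mat Y_{21}|\), and hence
\[
 P_{m,r}=c\int_{U(n)}(\det\Mat Y_{12})^r(\det\Mat Y_{21})^r\,d\Mat U .
\]
For every complex \(m\times m\) matrix \(\Mat L\),
\[
 \int_{U(m)}e^{\tr(\Mat L\Mat V)}(\det\Mat V)^{-r}\,d\Mat V
 =c\,(\det\Mat L)^r .
\]
This holds for unitary \(\Mat L\) by invariance, and then in general by
analyticity.  The constant is positive, because \((rm)!\,c\) is the
multiplicity of \(\det^r\) in \((\mathbb C^m)^{\otimes rm}\).

Apply this formula to \(\Mat Y_{12}\) and \(\Mat Y_{21}\), with integration
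variables \(\Mat V_1\) and \(\Mat V_2\).  The integral over \(\Mat U\)
becomes \eqref{eq:hciz} for the unitary matrix
\(\Mat Z=\left(\begin{smallmatrix}0&\Mat V_2\\
\Mat V_1&0\end{smallmatrix}\right)\).  Its eigenvalues are
\(\vct y=(z_1,-z_1,\ldots,z_m,-z_m)\), where the \(z_a^2\) are the
eigenvalues of the Haar unitary \(\Mat V_1\Mat V_2\).  Put
\(\Delta_0=\Delta(z_1^2,\ldots,z_m^2)\).  Weyl's integration formula
supplies the density \(|\Delta_0|^2/m!\), and
\[
 \Delta(\vct y)=(-2)^m\Delta_0^2\prod_az_a,\qquad
 |\Delta_0|^2=(-1)^{m(m-1)/2}\Delta_0^2\prod_az_a^{2-2m}.
\]
The factors \(\Delta_0^2\) cancel, leaving
\[
 (-1)^{m(m+1)/2}\Delta(\bl)P_{m,r}
 =c\int_{|z_a|=1}
 \det\bigl[e^{\lambda_iz_1},e^{-\lambda_iz_1},\ldots,
 e^{\lambda_iz_m},e^{-\lambda_iz_m}\bigr]\prod_az_a^{-d}\,d\vct z .
\]
Since \(d\) is odd, \eqref{eq:debruijn} evaluates the integral as
\(m!\Pf[2\lambda_{ij}^d/d!]\).
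\end{proof}

\subsection{The differential equation}

Put
\[
 E_{ij}=\sum_ag_{ia}\frac{\partial}{\partial g_{ja}},\qquad
 N_{ij}=E_{ji}E_{ij}=E_{ij}^*E_{ij}\qquad(i\ne j).
\]
We let \(N_{ij}\) act on polynomials that are homogeneous of degree \(r\) in
each row of \(\Mat G\).  On that space \(N_{ij}=N_{ji}\).

Equation \eqref{eq:kz} below is the KZ equation \cite{KZ} for
\(\mathfrak{sl}_m\) at level \(r\).  Polynomial solutions at level one, and
their products as conformal blocks of higher level, appear in Varchenko
\cite{Varchenko} and Rim\'anyi--Varchenko \cite{RV}.  We give a direct
proof, because the intermediate formula \eqref{eq:N} is needed later.

Where \(f\ne0\), write \([\Mat G\mid\Mat X\Mat G]^{-1}\) as two blocks of
\(m\) rows, \(\Mat F_1\) above \(\Mat F_2\).  Set
\(\Mat K=\Mat G\Mat F_2\).  Then, for \(\vct\delta\in\RR^n\),
\begin{equation}\label{eq:perturb}
 f(\bl+\vct\delta)=f(\bl)\det\bigl(\Mat I+\diag(\vct\delta)\Mat K\bigr).
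\end{equation}
The relations \(\Mat F_2\Mat G=0\) and \(\Mat F_2\Mat X\Mat G=\Mat I\) give
\begin{equation}\label{eq:K}
 \Mat K^2=0,\qquad \tr\Mat K=0,\qquad
 \Mat K\Mat X\Mat K=\Mat K,\qquad \tr(\Mat X\Mat K)=m .
\end{equation}

\begin{lemma}[KZ equation]\label{lem:kz}
At every configuration,
\begin{gather}
 N_{ij}\psi=r\bigl[\lambda_{ij}(K_{ii}-K_{jj})
 +\lambda_{ij}^2(K_{ii}K_{jj}-rK_{ij}K_{ji})\bigr]\psi,\label{eq:N}\\
 \sum_{j\ne i}\frac{N_{ij}\psi}{\lambda_{ij}}
 =(r+m)\frac{\partial\psi}{\partial\lambda_i},\label{eq:kz}\\
 \sum_{j\ne i}N_{ij}\psi=r(r+m)\psi.\label{eq:rowsum}
\end{gather}
\end{lemma}

\begin{proof}
The polynomial \(f\) is linear in each row of \(\Mat G\).  So \(E_{ij}f\) is
obtained by replacing row \(j\) of \(\Mat G\) with row \(i\), and Cramer's
rule gives \(E_{ij}f=\lambda_{ji}K_{ij}f\).  Similarly, \(N_{ij}f-f\) is
\(f\) with these two rows of \(\Mat G\) exchanged.  That equals \(-f\) with
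\(\lambda_i\) and \(\lambda_j\) exchanged.  By \eqref{eq:perturb},
\[
 N_{ij}f/f=1-(1-\lambda_{ij}K_{ii})(1+\lambda_{ij}K_{jj})
 -\lambda_{ij}^2K_{ij}K_{ji}.
\]
Now \eqref{eq:N} follows from
\(N_{ij}f^r=rf^{r-1}N_{ij}f+r(r-1)f^{r-2}(E_{ij}f)(E_{ji}f)\).

Divide the bracket in \eqref{eq:N} by \(\lambda_{ij}\) and sum over \(j\).
By \eqref{eq:K} the result is \((n-m+r)K_{ii}\).  Since
\(\partial\psi/\partial\lambda_i=rK_{ii}\psi\), this proves \eqref{eq:kz}.

Next, multiply \(\Mat G\Mat F_1+\Mat X\Mat K=\Mat I\) on the left by
\(\Mat K\Mat X\).  This gives
\[
 \Mat K\Mat X^2\Mat K=\Mat K\Mat X+\Mat X\Mat K-\Mat I .
\]
Multiplying by \(\Mat X\) and taking traces shows that
\(\tr(\Mat X^2\Mat K)=\tr\Mat X\).  Translation of the nodes changes neither
\(f\) nor \(\Mat K\), so assume \(\lambda_i=0\).  The sum over \(j\) of the
bracket in \eqref{eq:N} is then
\[
 -K_{ii}\tr\Mat X+m+K_{ii}\tr(\Mat X^2\Mat K)-r(\Mat K\Mat X^2\Mat K)_{ii}
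 =m+r.\qedhere
\]
\end{proof}

\subsection{The weight inequality}

\begin{proposition}[Weights for the Pfaffian]\label{prop:weights}
At every configuration, the numbers
\begin{equation}\label{eq:w}
 w_{ij}=\frac2{r+m}\,\frac{\|E_{ij}\psi\|^2}{\|\psi\|^2}\qquad(i\ne j)
\end{equation}
form a weight for \(P_{m,r}\) with all row sums \(2r\).  Moreover,
\[
 \Mat w\cdot\Mat H(\widetilde{\Mat B})\ge0
\]
for every shift \(\widetilde{\Mat B}\) of a divided-difference matrix.
\end{proposition}

\begin{proof}
The case \(r=0\) is trivial, so let \(r\ge1\) and write \(P=P_{m,r}\).  The
row sums come from \eqref{eq:rowsum}.  By \eqref{eq:kz},
\[
 (r+m)\psi'=\sum_{i<j}B_{ij}N_{ij}\psi .
\]
Pairing with \(\psi\) gives \((\log P)'=\Mat w\cdot\Mat B\).  Now
differentiate the displayed equation and pair with \(\psi\) again.  Since
\(\sum B_{ij}N_{ij}\) is self-adjoint, we obtain
\begin{equation}\label{eq:second}
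 \langle\psi'',\psi\rangle=\|\psi'\|^2-r\nu P,
 \qquad\text{where }\ \nu=\frac{\Mat w\cdot\Mat B^{\circ2}}{2r}.
\end{equation}
Thus \(P''=4\|\psi'\|^2-2r\nu P\), while \((P')^2\le4\|\psi'\|^2P\).  This
proves \eqref{eq:weight}.

Take \(\vct\eta\) from Lemma~\ref{lem:identities}(i), and set
\(u=f'/f=\sum_i\varepsilon_iK_{ii}\) and \(v=\sum_i\eta_iK_{ii}\).  From
\eqref{eq:perturb} and \eqref{eq:K},
\[
 \sum_{i<j}(\varepsilon_i-\varepsilon_j)^2K_{ii}K_{jj}=-u^2,\qquad
 \sum_{i<j}(\varepsilon_i-\varepsilon_j)^2K_{ij}K_{ji}=u'.
\]
Let \(\EE_\psi\) be expectation for the Gaussian measure multiplied by
\(|\psi|^2/P\).  All expectations below are finite, because \(f\Mat K\) is
polynomial in \(\Mat G\) and \(r\ge1\).  Multiply \eqref{eq:N} by
\(B_{ij}^2\), sum over \(i<j\), and pair with \(\psi\).  This gives
\[
 (r+m)\nu=\EE_\psi(v-u^2-ru').
\]
On the other hand, \eqref{eq:second} reads
\[
 r\nu=\EE_\psi(r^2|u|^2-r^2u^2-ru').
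\]
Subtraction eliminates \(u'\).  Taking real parts, we find
\begin{equation}\label{eq:variance}
 \re\EE_\psi v-m\nu
 =\EE_\psi\bigl(r^2|u|^2-(r^2-1)\re(u^2)\bigr)
 \ge\EE_\psi|u|^2\ge(\re\EE_\psi u)^2 .
\end{equation}
The derivatives of \(\log P\) in the directions \(\be\) and \(\vct\eta\) are
\[
 2r\re\EE_\psi u=\Mat w\cdot\Mat B,\qquad
 2r\re\EE_\psi v=\Mat w\cdot\Mat H(\Mat B)+2rm\nu .
\]
So \eqref{eq:variance} says that
\(\Mat w\cdot\Mat H(\Mat B)\ge(\Mat w\cdot\Mat B)^2/(2r)\).  By
Lemma~\ref{lem:identities}(ii),
\[
 \Mat w\cdot\Mat H(\widetilde{\Mat B})
 \ge\frac{(\Mat w\cdot\Mat B+2r\alpha)^2}{2r}\ge0.\qedhere
\]
\end{proof}

\section{Even exponents: a positive Pfaffian expansion}
\label{sec:even}

In this section \(n\ge4\), the exponent \(d\ge n\) is even, and
\(\lambda_1<\cdots<\lambda_n\).  Then \(k\) is odd.  Put
\(\sigma=\min\{m,(k+1)/2\}\).  For a set \(S\subseteq\{1,\ldots,n\}\) of
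even size \(2s\), let \(T\) be its complement, and write
\[
 t=m-s,\qquad k^+=k+1-2s,\qquad k^-=k-1+2s .
\]
The list \((\bl,\bl_S)\) contains the nodes in \(S\) twice and the other
nodes once.  We set \(P_{0,r}=1\).

\subsection{The expansion and its marginals}

\begin{lemma}[Positive expansion]\label{lem:expansion}
We have \(D=\sum_S\tau_S\), summed over the sets \(S\) of even size
\(2s\le2\sigma\), where
\begin{equation}\label{eq:tau}
 \tau_S=c_s\,\Delta(\bl_S)^2\,
 P_{m+s,\,k^+/2}(\bl,\bl_S)\,P_{t,\,k^-/2}(\bl_T)>0 .
\end{equation}
For every index \(l\),
\begin{equation}\label{eq:marginal}
 \sum_{S\ni l}\tau_S=\frac D{d+1}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the following skew-symmetric matrices, whose two blocks are indexed
by \(1,\ldots,n\) and \(1^*,\ldots,n^*\):
\[
 \Mat C=\begin{pmatrix}\Mat A_{d+1}&-\Mat A_d\\
 \Mat A_d&-\frac d{d+1}\Mat A_{d-1}\end{pmatrix},\qquad
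 \Mat L=\begin{pmatrix}0&0\\0&\frac d{d+1}\Mat A_{d-1}\end{pmatrix}.
\]
Then \(|\Pf(\Mat C+\Mat L)|=|\det\Mat A_d|\).  Order the indices as
\(1,1^*,2,2^*,\ldots\).  The Pfaffian of a sum is given by
\cite[Lemma~4.2]{Stembridge}:
\[
 \Pf(\Mat C+\Mat L)
 =\sum_{|I|\text{ even}}(-1)^{\Sigma(I)-|I|/2}\Pf\Mat L_I\,\Pf\Mat C_{I^c},
\]
where \(\Sigma(I)\) is the sum of the positions in \(I\).  Only the sets
\(I=T^*\) contribute, and their sign is \((-1)^t\).

Let \(\delta>0\) be small.  Form \(\Mat A_{d+1}\) on the increasing list
consisting of all \(\lambda_i\) and the nodes
\(\lambda_{l^*}=\lambda_l+\delta\) for \(l\in S\).  Subtract row and column
\(l\) from row and column \(l^*\), and divide the latter by \((d+1)\delta\).
As \(\delta\to0\), the matrix tends to \(\Mat C_{I^c}\).  If \(s>(k+1)/2\),
its order exceeds the rank bound \(d+2\), so its Pfaffian is zero.
Otherwise Lemma~\ref{lem:moment} applies to both Pfaffians.  The two
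Vandermonde factors combine to \(\Delta(\bl)^2\Delta(\bl_S)^2\).  The total
exponent of \(-1\) is
\[
 t+\frac{t(t+1)}2+\frac{(n-t)(n-t+1)}2=t(t+1)-nt+\frac{n(n+1)}2 ,
\]
whose parity does not depend on \(t\).  This proves the expansion.  Each
\(\tau_S\) is positive by \eqref{eq:matching}: in the list
\((\bl,\bl_S)\), match the extra copies among themselves.

In particular, \(\Mat A_d\) is invertible.  Since
\(\Mat A_{d+1}=\Mat X\Mat A_d-\Mat A_d\Mat X\), the starred diagonal block
of \((\Mat C+\Mat L)^{-1}\) is
\[
 \Mat A_d^{-1}\Mat A_{d+1}\Mat A_d^{-1}
 =\Mat A_d^{-1}\Mat X-\Mat X\Mat A_d^{-1}.
\]
Multiply row and column \(l^*\) of \(\Mat L\) by a parameter \(z\).  This
multiplies exactly the terms with \(l\in T\) by \(z\).  The logarithmic
derivative of \(\Pf(\Mat C+\Mat L)\) at \(z=1\) is therefore
\[
 \frac1D\sum_{S\not\ni l}\tau_S
 =\bigl((\Mat C+\Mat L)^{-1}\Mat L\bigr)_{l^*l^*}
 =\frac d{d+1}\sum_j(\Mat A_d^{-1})_{lj}\,\lambda_{jl}\,\lambda_{jl}^{d-1}
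 =\frac d{d+1}.\qedhere
\]
\end{proof}

\subsection{The weight of one term}

Fix a centered matrix \(\bb\), and put
\[
 q_i=\sum_l\beta_{il}^2,\qquad
 b_{il}=|\beta_{il}|\max_{j\ne l}|\beta_{ij}| .
\]
If \(y_1\ge\cdots\ge y_{n-1}\) are the absolute values of the off-diagonal
entries in row \(i\), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:b}
 \sum_lb_{il}=y_1(2y_2+y_3+\cdots+y_{n-1})
 \le y_1\sqrt{(n+1)(q_i-y_1^2)}\le\tfrac12\sqrt{n+1}\,q_i .
\end{equation}
Define
\[
 I_S=\sum_{i,l\in S}\beta_{il}^2,\qquad
 J_S=\sum_{i\in T,\ l\in S}\beta_{il}^2,\qquad
 U_S=\sum_{i\in T,\ l\in S}b_{il}+\frac sn\sum_{i\in T}q_i .
\]

\begin{lemma}[One term]\label{lem:term}
For \(s<\sigma\), the function \(\tau_S\) has a weight \(\Mat w^S\),
independent of \(\bb\), with all row sums \(2k\).  It satisfies
\(\Mat w^\varnothing\cdot\Mat H(\bb)\ge0\) and, for \(s\ge1\),
\[
 -\Mat w^S\cdot\Mat H(\bb)
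 \le(m+k-1)I_S+\frac{mk^-}t\Bigl(U_S+\Bigl(1-\frac1n\Bigr)J_S\Bigr).
\]
\end{lemma}

\begin{proof}
For \(S=\varnothing\), add two weights from Proposition~\ref{prop:weights}.
Let \(s\ge1\).  We treat the three factors of \eqref{eq:tau} in turn,
evaluating \(\Mat H\) and \(\Mat h^l\) at \(\bb\) throughout.

\emph{The Vandermonde factor.}  Its weight \(\Mat w^0\) equals \(2\) on
pairs inside \(S\), and \(0\) elsewhere.  For \(i\ne j\) we have
\((\bb^2)_{ij}\le\frac12(q_i+q_j)-\beta_{ij}^2\).  So \eqref{eq:centered}
gives
\begin{equation}\label{eq:w0}
 -\Mat w^0\cdot\Mat H\le(m-1)I_S+(2s-1)(I_S+J_S).
\end{equation}

\emph{The factor with doubled nodes.}  Apply Proposition~\ref{prop:weights}
with \(\lambda_{l^*}=\lambda_l+\delta\), and let \(\delta\to0\).  The
weights \eqref{eq:w} converge, because the limiting norm is positive.  The
weight of \(\{l,l^*\}\) tends to zero, because \(E_{ll^*}f=0\) when the two
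nodes coincide.  Let \(w^+_{ij}\) be the total limiting weight between
copies of \(i\) and copies of \(j\).  Directions with
\(\varepsilon_{l^*}=\varepsilon_l\) show that \(\Mat w^+\) is a weight for
this factor.  Its row sums are \(2k^+\) on \(S\) and \(k^+\) on \(T\).

Suppose that \(\bb\) arises from the direction \(\be\) and the shift
\(\vct a\).  In the inequality of Proposition~\ref{prop:weights}, take
\(\varepsilon_{l^*}=\varepsilon_l-2a_l\delta\) and \(a_{l^*}=a_l\).  The
shifted matrix has entry \(0\) at \((l,l^*)\).  It tends to \(\bb\) with the
rows and columns in \(S\) repeated.  In the limit,
\[
 \Mat w^+\cdot\Bigl(\Mat H+\sum_{l\in S}\Mat h^l\Bigr)\ge0 .
\]
By \eqref{eq:h}, \(h^l_{ij}\le\frac12(\beta_{il}^2+\beta_{jl}^2)\).  Hence
\begin{equation}\label{eq:wplus}
 -\Mat w^+\cdot\Mat H\le k^+\bigl(I_S+\tfrac12J_S\bigr).
\end{equation}

\emph{The factor with deleted nodes.}  Proposition~\ref{prop:weights} gives
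a weight \(\Mat w^-\) supported on pairs in \(T\), with row sums \(k^-\) on
\(T\), such that \(\Mat w^-\cdot\sum_{l\in T}\Mat h^l\ge0\).  Write
\[
 \frac tm\Mat H=\sum_{l\in T}\Mat h^l
 +\sum_{l\in S}\Bigl(\Mat h^l-\frac1n\Mat H\Bigr).
\]
For distinct \(i,j\in T\) and \(l\in S\),
\[
 h^l_{ij}-\frac1nH_{ij}
 =\beta_{ij}(\beta_{il}+\beta_{jl})-\beta_{il}\beta_{jl}
 +\frac1n(\bb^2)_{ij}\ge-\phi_{il}-\phi_{jl},
\]
where \(\phi_{il}=b_{il}+\frac12\beta_{il}^2+\frac1{2n}q_i\).  Therefore
\begin{equation}\label{eq:wminus}
 -\Mat w^-\cdot\Mat H\le\frac{mk^-}t\bigl(U_S+\tfrac12J_S\bigr).
\end{equation}

Set \(\Mat w^S=\Mat w^0+\Mat w^++\Mat w^-\).  Its row sums are
\(2(2s-1)+2k^+=2k\) on \(S\) and \(k^++k^-=2k\) on \(T\).  Add
\eqref{eq:w0}--\eqref{eq:wminus}.  The coefficient of \(I_S\) is \(m+k-1\).
Since \(t\le m-1\), the coefficient of \(J_S\) is
\[
 \frac{k^-}2\Bigl(1+\frac mt\Bigr)
 \le\frac{mk^-}t\Bigl(1-\frac1n\Bigr).\qedhere
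\]
\end{proof}

\subsection{Averaging the terms}

\begin{proposition}\label{prop:even}
If \((n,d)\ne(4,6)\), then condition \textup{(b)} of
Proposition~\ref{prop:criterion} holds.
\end{proposition}

\begin{proof}
Here \(\EE\) denotes the mean over \(S\) with probabilities \(\tau_S/D\).
By \eqref{eq:marginal}, each index lies in \(S\) with probability
\(1/(d+1)\).  Thus \(\EE s=m/(d+1)\).  Since \(s\ge1\) whenever \(i\in S\),
we also have \(\EE(s\mathbf 1_{i\in T})\le(m-1)/(d+1)\).  With
\eqref{eq:b}, this gives
\begin{equation}\label{eq:means}
 \EE(I_S+J_S)=\frac{\|\bb\|^2}{d+1},\qquad
 \EE U_S\le\Bigl(\frac{\sqrt{n+1}}2+\frac{m-1}n\Bigr)\frac{\|\bb\|^2}{d+1}.
\end{equation}

The factor \(m/t\) in Lemma~\ref{lem:term} is large when \(S\) is large.  To
offset it, put \(\omega_s=1-s/\sigma\), so that \(0\le\omega_s\le t/m\).
The mean
\[
 \EE\omega_s=\frac{d+1-m/\sigma}{d+1}
\]
does not depend on the nodes.  Hence \(D\) is a constant multiple of
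\(\sum_{s<\sigma}\omega_s\tau_S\), and it has the weight
\(\Mat W=\EE(\omega_s\Mat w^S)/\EE\omega_s\).  If \(k=1\), then
\(\Mat W=\Mat w^\varnothing\) and we are done.  Assume \(k\ge3\).

Suppose that \(\kappa,\theta\ge0\) satisfy
\begin{equation}\label{eq:kappa}
 \omega_s\frac{mk^-}t\le\kappa,\qquad
 \omega_s(m+k-1)\le\Bigl(1-\frac1n\Bigr)\kappa+\theta
 \qquad(1\le s<\sigma).
\end{equation}
Then Lemma~\ref{lem:term} and \eqref{eq:means} give
\[
 -\EE\bigl(\omega_s\Mat w^S\cdot\Mat H(\bb)\bigr)
 \le(\gamma\kappa+\theta)\frac{\|\bb\|^2}{d+1},
 \qquad \gamma=\frac{\sqrt{2m+1}}2+\frac32-\frac1m .
\]
It therefore suffices to arrange that
\begin{equation}\label{eq:goal}
 \gamma\kappa+\theta<\Bigl(d+1-\frac m\sigma\Bigr)k\,\frac{m-1}{n-1}.
\end{equation}
Since \(\sqrt{2m+1}\le(m+5)/3\) and \(m\) is an integer,
\[
 \gamma\le\frac{m+7}4-\frac{(m-3)(m-4)}{12m}\le\frac{m+7}4 .
\]

\emph{Case 1: \(k\ge n-1\).}  Here \(\sigma=m\) and \(\omega_s=t/m\).  Both
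\(k^-\) and \(m+k-1\) are at most \(d-2\).  So \eqref{eq:kappa} holds with
\(\kappa=d-2\) and \(\theta=0\), and \eqref{eq:goal} becomes
\[
 \gamma<\frac{dk}{d-2}\cdot\frac{m-1}{n-1}.
\]
For \(m\ge4\), the right side exceeds \(m-1\ge(m+7)/4\).  For \(m=3\) or
\(m=2\) we have \(k\ge5\), because \((n,d)\ne(4,6)\).  The right side is
then, respectively,
\[
 \frac{2k(k+5)}{5(k+3)}\ge\frac52>\frac{\sqrt7}2+\frac76=\gamma,
 \qquad
 \frac{k(k+3)}{3(k+1)}\ge\frac{20}9>\frac{\sqrt5}2+1=\gamma .
\]

\emph{Case 2: \(3\le k\le n-3\).}  Here \(m\ge3\) and
\(2\le\sigma=(k+1)/2\le m-1\).  Take \(\kappa=2k-3\) and \(\theta=m-3\).
If \(s\le\sigma-2\), then \(\omega_smk^-/t\le k^-\le2k-4\).  If
\(s=\sigma-1\), then \(k^-=2k-2\) and
\[
 \omega_s\frac mt=\frac m{\sigma(m-\sigma+1)}
 \le\frac{\sigma+1}{2\sigma}\le\frac34 .
\]
This proves the first inequality in \eqref{eq:kappa}.  For the second, use
\(\omega_s\le(k-1)/(k+1)\) to obtain
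\[
 \omega_s(m+k-1)\le m-3+k-\frac2{k+1}\le m-3+\frac56(2k-3).
\]
Finally, the right side of \eqref{eq:goal} is at least
\(\frac25k(\frac32m+k)\), and
\[
 \frac25k\Bigl(\frac32m+k\Bigr)-\frac{m+7}4(2k-3)-(m-3)
 =\frac{m(2k-5)+(8k^2-70k+165)}{20}.
\]
This is positive, because \(k\ge3\) and the quadratic has negative
discriminant.
\end{proof}

\section{Completion of the proof and consequences}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(n=2\), then \(R_d\) is constant.  The same holds if \(d=n-1\), by
Lemma~\ref{lem:moment} with \(r=0\).  Lemma~\ref{lem:regular} gives the
value of the constant.  The pair \((4,6)\) is Example~\ref{ex:four}.  In the
remaining cases we check the hypotheses of
Proposition~\ref{prop:criterion}.

For odd \(d\), Lemma~\ref{lem:moment} gives \(D=cP_{m,k/2}^2\).  Condition
(a) follows from \eqref{eq:matching}.  Condition (b) follows from
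Proposition~\ref{prop:weights}, with \(\Mat W=2\Mat w\).

For even \(d\), Lemma~\ref{lem:expansion} gives
\(D\ge\tau_\varnothing=c_0P_{m,(k+1)/2}P_{m,(k-1)/2}\).  So (a) again
follows from \eqref{eq:matching}, and (b) is Proposition~\ref{prop:even}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apolar}]
Expand the entries of \(\Mat A_n\) by the binomial theorem.  The maximal
minor of \([\lambda_i^a]_{1\le i\le n,\,0\le a\le n}\) that omits column
\(a\) is \(e_{n-a}\Delta\).  The Cauchy--Binet formula therefore gives
\[
 |\det\Mat A_n|=\Delta^2\,|\langle Q,Q\rangle_n|\prod_{a=0}^n\binom na .
\]
Since \(C_{n,n}=2n^{-n/(n-1)}\prod_a\binom na\), the claim is
Theorem~\ref{thm:main} for \(d=n\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diagonals}]
For four increasing nodes,
\(|\lambda_{13}\lambda_{24}|=|\lambda_{12}\lambda_{34}|
+|\lambda_{14}\lambda_{23}|\).  So any two pairs of a matching that
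maximizes \(p_M\) must cross.  The only such matching is
\(M_0=\{\{i,i+m\}:1\le i\le m\}\).  For odd \(d\), the Pfaffian is a signed
sum of the \(p_M^d\), and hence \(|\det\Mat A_d|^{1/(2d)}\to p_{M_0}\) as
\(d\to\infty\).  Each sum in \eqref{eq:constant} is asymptotic to \(2^d/n\),
so \(C_{n,d}^{1/(2d)}\to2^mn^{-m/(n-1)}\).  Taking \(2d\)-th roots in
Theorem~\ref{thm:main} and passing to the limit gives the inequality, with
equality at regular configurations.
\end{proof}

\end{document}
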